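# Short proofs of rates of convergence for splitting algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treusch and Kohlenbach obtained rates of strong convergence for four algorithms that approximate a zero of a sum $A+B$ of monotone operators in Hilbert space. Besides the usual hypotheses of each algorithm, they assume a modulus of uniform monotonicity for $A+B$ (Tseng), for one of $A,B$ (forward-backward and Douglas-Rachford), or for both (Peaceman-Rachford). We derive all four rates, under the same hypotheses, from one telescoping argument and three short inner product computations. The proofs need no theory of averaged or strongly nonexpansive mappings. For Tseng's algorithm and the forward-backward algorithm they bypass asymptotic regularity and improve the dependence on the modulus. We also show that the Peaceman-Rachford algorithm has no rate depending only on the step size, the initial distance and a modulus for $B$.

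**Keywords:** Monotone operators, splitting methods, uniform monotonicity, rates of convergence.

**Mathematics Subject Classification (2020):** 47H05, 47J25, 03F10.

## 1 Introduction

This paper gives simpler proofs of the four rates of convergence that form the main result of Treusch and Kohlenbach [10]. They concern (i) Tseng's algorithm [10, Theorem 2.3], (ii) the forward-backward algorithm [10, Theorem 3.4], (iii) the Douglas-Rachford algorithm [10, Theorem 4.3] and (iv) the Peaceman-Rachford algorithm [10, Theorem 5.9].

Each algorithm produces two sequences $(x_n),(z_n)$ that approximate a zero $x$ of $A+B$. The method of [10], obtained by proof mining mainly from [1, Chapter 26], is to make $\|x_n-z_n\|$ small first and then convert this into an error bound. For (ii), the argument passes through averagedness of the forward-backward operator, Groetsch's theorem and a rate for $Bx_n\to Bx$. For (iv), it computes moduli of strong nonexpansivity, building on [8], and invokes a quantitative asymptotic regularity theorem from [4]. Freund and Pischke [3] follow the method for (ii) in continuous time, and Kohlenbach and Pischke [5] study Tseng's algorithm with errors and variable parameters. Those extensions are not considered here.

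We argue instead with the triangle $x,x_n,z_n$. Every step decreases a squared distance. If the monotonicity terms are kept in the descent inequality, certain sides of the triangle force a definite decrease whenever they are long. Moreover, one side is nonincreasing in $n$.

| Algorithm | Nonincreasing side | Sides that force a decrease |
|---|---|---|
| Tseng; forward-backward with a modulus for $A$ | $[x_n,x]$ | $[x_n,z_n]$ and $[z_n,x]$ |
| Forward-backward with a modulus for $B$ | $[x_n,x]$ | $[x_n,x]$ |
| Douglas-Rachford | $[x_n,z_n]$ | $[x_n,z_n]$ |
| Peaceman-Rachford | $[x_n,z_n]$ | $[x_n,x]$ and $[z_n,x]$ |

If the nonincreasing side is still long at time $n$, it was long at every earlier step. By the triangle inequality, so was a side in the last column. The total decrease is bounded, and this bounds $n$.

For (i) and (ii) this finishes the proof, with no intermediate rate. For (iii) and (iv), one application of the Cauchy-Schwarz inequality remains. Where [10] has the second power (for (i)) or the fourth power (for (ii)) of $2^{\Theta}$, with $\Theta$ the modulus, we obtain the first power.

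The ingredients have precedents. Lemma 1.2 is a variant of Kohlenbach and Powell [6, Lemma 3.4] and of [2, Fact 1.1]. The modulus is inserted directly into a descent inequality, for a single operator, in [6, Theorem 4.2]. The case distinction by the triangle inequality occurs for a single resolvent in Liu, Moursi and Vanderwerff [8, Lemma 4.4], and in Sipoş [9, Propositions 2.16 and 3.9], who also uses it for compositions. Inequality (2.1) goes back to Tseng [11], and (4.1) is the computation behind the firm nonexpansivity found by Lions and Mercier [7]. Our proof of (iii) is a condensed, self-contained form of the argument in [10] and in Davis and Yin [2, Theorem 2.1]. The change of method is in (i), (ii) and (iv).

Each section ends by checking that the explicit rate of [10] follows. The logical analysis in [10] and its auxiliary Theorems 2.6, 3.2 and 3.3, which do not assume uniform monotonicity, are neither used nor reproved.

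### 1.1 Basic Notions and a Lemma

Let $\mathcal H$ be a real Hilbert space and $\mathbb N=\{0,1,2,\dots\}$. An operator $A:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle p-p',u-u'\rangle\ge0$ whenever $u\in Ap$ and $u'\in Ap'$. It is *maximally monotone* if, in addition, it has no proper monotone extension.

The convergence proofs use only the following textbook facts [1, Chapters 4 and 23].

- If $A$ is maximally monotone and $\gamma>0$, the resolvent $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$ is a mapping $\mathcal H\to\mathcal H$, and $p=J_{\gamma A}q$ is equivalent to $q-p\in\gamma Ap$.
- The mappings $J_{\gamma A}$ and $R_{\gamma A}=2J_{\gamma A}-\mathrm{Id}$ are nonexpansive. So is the metric projection $P_C$ onto a nonempty closed convex set $C$.

**Definition 1.1.** Let $F:\mathcal H\to2^{\mathcal H}$, $u\in Fx$ and $K>0$. A function $\Theta:\mathbb N\to\mathbb N$ is a *$K$-modulus for $F$ at $(x,u)$ along a sequence $(p_n)$* if
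$$\forall l,n\in\mathbb N\ \forall u'\in Fp_n\ \Big(\|p_n-x\|\in[2^{-l},K]\to\langle p_n-x,u'-u\rangle\ge2^{-\Theta(l)}\Big).$$

Every modulus of uniform monotonicity assumed in the four theorems of [10] has this property. A $K$-modulus is also a $K'$-modulus for $0<K'\le K$. We do not require $\Theta$ to be increasing.

**Lemma 1.2.** *Let $v\in\mathcal H$ and $(v_n)\subseteq\mathcal H$ with $\|v_0-v\|\le d$, and put*
$$D_n:=\|v_n-v\|^2-\|v_{n+1}-v\|^2.$$
*Let $(s_n)$ be a nonincreasing real sequence, $(w_n)\subseteq[0,\infty)$ and $\varepsilon,c>0$. Suppose that*
$$\forall i\in\mathbb N\ \big(s_i\ge\varepsilon\to D_i\ge cw_i\big).$$
*Then $s_n<\varepsilon$ whenever $S_n:=\sum_{i=0}^nw_i>d^2/c$.*

*Proof.* If $s_n\ge\varepsilon$, then $s_i\ge\varepsilon$ for all $i\le n$. Hence $cS_n\le\sum_{i=0}^nD_i\le d^2$. ∎

If $m:\mathbb N\to\mathbb N$ is a *rate of divergence* for $\sum w_n$, meaning that $S_{m(L)}\ge L$ for all $L$, then a condition $S_n>Q$ holds for all $n\ge m(\lfloor Q\rfloor+1)$. This turns Theorems 3.1 and 4.2 into rates of convergence.

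Throughout, $d>0$. In comparisons with [10] we may assume $d\ge1$, since the only other value allowed there is $d=0$, for which the iterations are constant. The symbols $\mathsf k,\mathsf b,\mathsf M$ denote the additional data of [10]. They satisfy $\mathsf k\ge\max\{1,1/\gamma\}$, $\mathsf b\ge\max\{1,\beta\}$ and $\mathsf M\ge0$, where $\gamma$ and $\beta$ are the parameters of the algorithm.

## 2 Tseng's Splitting Algorithm

Let $C\subseteq\mathcal H$ be closed and convex, and let $0<\gamma<\beta$. Let $A$ be maximally monotone. Let $B$ be monotone, and single-valued and $\frac1\beta$-Lipschitz on $C\cup\operatorname{dom}A$. Fix $x\in C\cap\operatorname{zer}(A+B)$ and $x_0\in C$ with $\|x_0-x\|\le d$. The iteration is
$$z_n=J_{\gamma A}(x_n-\gamma Bx_n),\qquad x_{n+1}=P_C\big(z_n+\gamma(Bx_n-Bz_n)\big).$$
Put $\rho:=1-\gamma^2/\beta^2\in(0,1)$.

### 2.1 A Rate of Convergence

**Theorem 2.1.** *In this setting, let $\Theta$ be a $2d$-modulus for $A+B$ at $(x,0)$ along $(z_n)$. Then*
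$$\forall l\in\mathbb N\ \forall n\ge d^2\max\left\{\frac{4^{l+1}}{\rho},\frac{2^{\Theta(l+1)}}{2\gamma}\right\}\ \Big(\|x_n-x\|<2^{-l}\Big).$$

*Proof.* Put $e_n:=\gamma(Bx_n-Bz_n)$ and $u_n:=\gamma^{-1}(x_n-z_n-e_n)$. By the definition of $z_n$, we have $u_n\in(A+B)z_n$. Take $v_n=x_n$ and $v=x$ in Lemma 1.2. Using $P_Cx=x$ and expanding both squares around $z_n-x$, we get
$$\begin{aligned}
D_n&\ge\|x_n-x\|^2-\|z_n+e_n-x\|^2\\
&=\|x_n-z_n\|^2-\|e_n\|^2+2\gamma\langle z_n-x,u_n\rangle\\
&\ge\rho\|x_n-z_n\|^2+2\gamma\langle z_n-x,u_n\rangle.
\end{aligned}\tag{2.1}$$
Both terms in the last line are nonnegative, so $s_n:=\|x_n-x\|$ is nonincreasing. Since $x=J_{\gamma A}(x-\gamma Bx)$, we also have $\|z_n-x\|\le(1+\gamma/\beta)s_n\le2d$.

If $s_i\ge2^{-l}$, then one of $\|x_i-z_i\|$ and $\|z_i-x\|$ is at least $2^{-l-1}$. Hence
$$D_i\ge c:=\min\{\rho\,4^{-l-1},\,2\gamma\,2^{-\Theta(l+1)}\}.$$
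Apply Lemma 1.2 with $w_i=1$. ∎

### 2.2 Discussion of the Result

Theorem 2.3 of [10] assumes an $(\mathsf M+5d)$-modulus and $\gamma\le\beta-1/\mathsf k$. Its rate is
$$\left\lceil\frac{d^2\mathsf b^2\mathsf k^2}{3\varepsilon^2}\right\rceil,\qquad\varepsilon=\min\left\{2^{-l-1},\frac{2^{-\Theta(l+1)}}{2\mathsf k(\mathsf M+5d)}\right\}.$$
Here $\rho=(\beta-\gamma)(\beta+\gamma)/\beta^2\ge3/(\mathsf k\mathsf b)^2$ and $\rho\varepsilon^2\le c$. So that rate is at least our bound $d^2/c$, and the theorem follows. The same holds for its variant in [10] with any $L\ge1/\rho$ in place of $\mathsf b^2\mathsf k^2/3$.

**Remark 2.2.** Monotonicity of $B$ can be dropped from Theorem 2.1, which covers [10, Remark 2.5(i)]. Indeed, $s_n\le d$ gives $\|z_n-x\|\le2d$. The modulus then gives $\langle z_n-x,u_n\rangle\ge0$, so $s_{n+1}\le s_n$, and we conclude by induction.

## 3 Forward-Backward Splitting Algorithm

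Let $A$ be maximally monotone and let $B:\mathcal H\to\mathcal H$ be $\beta$-cocoercive, that is, $\langle p-q,Bp-Bq\rangle\ge\beta\|Bp-Bq\|^2$ for all $p,q$. Let $0<\gamma<2\beta$, $\delta:=2-\frac{\gamma}{2\beta}\in(1,2)$ and $(\lambda_n)\subseteq[0,\delta]$. Fix $x\in\operatorname{zer}(A+B)$ and $x_0\in\mathcal H$ with $\|x_0-x\|\le d$. The iteration is
$$z_n=J_{\gamma A}(x_n-\gamma Bx_n),\qquad x_{n+1}=x_n+\lambda_n(z_n-x_n).$$
Put $w_n:=\lambda_n(\delta-\lambda_n)$ and $S_n:=\sum_{i=0}^nw_i$.

### 3.1 Rates of Convergence

**Theorem 3.1.** *In this setting, $\|z_n-x\|\le\|x_n-x\|<2^{-l}$ holds in each of the following cases:*

*(a) $\Theta$ is a $d$-modulus for $A$ at $(x,-Bx)$ along $(z_i)$, and $S_n>d^2\max\{4^{l+1},2^{\Theta(l+1)}/\gamma\}$.*

*(b) $\Theta$ is a $d$-modulus for $B$ at $(x,Bx)$ along $(x_i)$, and $S_n>d^2\,2^{\Theta(l)}/\gamma$.*

*Proof.* Fix $i$ and write
$$r:=x_i-z_i,\quad b:=\gamma(Bx_i-Bx),\quad G_A:=\langle z_i-x,r-b\rangle,\quad G_B:=\langle x_i-x,b\rangle.$$
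The vector $r-b$ is the difference of $r-\gamma Bx_i\in\gamma Az_i$ and $-\gamma Bx\in\gamma Ax$, so $G_A\ge0$. Cocoercivity says that $\|b\|^2\le2(2-\delta)G_B$. By the definitions,
$$\langle x_i-x,r\rangle=G_A+G_B+\|r\|^2-\langle r,b\rangle.$$
For $\lambda\in[0,\delta]$ and $t>0$, the inequality $2\langle r,b\rangle\le t\|r\|^2+\|b\|^2/t$ therefore gives
$$\|x_i-x\|^2-\|x_i-\lambda r-x\|^2\ge\lambda\left(2G_A+(2-\lambda-t)\|r\|^2+2\Big(1-\frac{2-\delta}{t}\Big)G_B\right).$$
For $t=2-\delta$ the bracket equals $2G_A+(\delta-\lambda)\|r\|^2$. For $t=2-\lambda$ it equals $2G_A+\frac{2}{2-\lambda}(\delta-\lambda)G_B$. Consequently
$$\|x_i-x\|^2-\|x_i-\lambda r-x\|^2\ge\lambda(\delta-\lambda)\max\{\|r\|^2,G_A,G_B\}.\tag{3.1}$$
With $\lambda=\lambda_i$, the left side is the quantity $D_i$ of Lemma 1.2 for $v_i=x_i$ and $v=x$. Thus $s_i:=\|x_i-x\|$ is nonincreasing. With $\lambda=1$, we get $\|z_i-x\|\le s_i\le d$.

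Suppose that $s_i\ge2^{-l}$. In case (a), one of $\|r\|$ and $\|z_i-x\|$ is at least $2^{-l-1}$, so
$$D_i\ge w_i\min\{4^{-l-1},\gamma2^{-\Theta(l+1)}\}.$$
In case (b), $D_i\ge w_iG_B\ge w_i\gamma2^{-\Theta(l)}$. Apply Lemma 1.2. ∎

### 3.2 Discussion of the Results

Theorem 3.4 of [10] assumes a rate of divergence $m$ for $\sum w_n$, and an $(\mathsf M+d)$-modulus in case (a) or a $d$-modulus in case (b). Its rates $\tau_A,\tau_B$ are built from
$$\varphi(\varepsilon)=m\left(\left\lceil\Big(\frac{2-1/(2\mathsf{kb})}{1+1/(2\mathsf{kb})}\Big)^2\,\frac{d^2+1}{\varepsilon^2}\right\rceil\right).$$
Since $\mathsf{kb}\ge1$, the condition $n\ge\varphi(\varepsilon)$ implies $S_n>d^2/\varepsilon^2$. By their definitions, $\tau_A\ge\max\{\varphi(2^{-l-1}),\varphi(\varepsilon_A)\}$ and $\tau_B=\varphi(\varepsilon_B)$, where
$$\varepsilon_A=\frac{2^{-\Theta(l+1)}}{2\mathsf k(\mathsf M+d)},\qquad\varepsilon_B=\frac{4^{-\Theta(l)}}{3d^3\mathsf k^2}.$$
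As $\varepsilon_A^2\le\gamma2^{-\Theta(l+1)}$ and $\varepsilon_B^2\le\gamma2^{-\Theta(l)}$, both rates follow from Theorem 3.1. This does not require $m$ to be increasing.

**Remark 3.2.** The first power of $2^{\Theta}$ in Theorems 2.1 and 3.1(a) cannot be lowered. Take $\mathcal H=C=\mathbb R$, $A=2^{-s}\mathrm{Id}$ with $s\in\mathbb N$, $B=0$, $\beta=2$ and $\gamma=\lambda_n=x_0=d=1$. Then $\Theta(l)=2l+s$ is a modulus. Both algorithms give $x_n=(1+2^{-s})^{-n}\ge1-n2^{-s}$, which is at least $\frac12$ for all $n\le2^{s-1}$.

## 4 Douglas-Rachford Splitting Algorithm

Let $A,B$ be maximally monotone, $\gamma>0$ and $(\lambda_n)\subseteq[0,2]$. Fix $x\in\operatorname{zer}(A+B)$ and $u\in Bx$ with $-u\in Ax$, and put $y:=x+\gamma u$. These conditions say exactly that
$$x=J_{\gamma B}y=J_{\gamma A}(2x-y).$$
Equivalently, $y$ is a fixed point of $R_{\gamma A}R_{\gamma B}$ with $J_{\gamma B}y=x$, as in [10]. Starting from $y_0$ with $\|y_0-y\|\le d$, the iteration is
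$$x_n=J_{\gamma B}y_n,\qquad z_n=J_{\gamma A}(2x_n-y_n),\qquad y_{n+1}=y_n+\lambda_n(z_n-x_n).$$
Put $w_n:=\lambda_n(2-\lambda_n)$ and $S_n:=\sum_{i=0}^nw_i$. We consider two hypotheses on a function $\Theta$:

- **(A)** $\Theta$ is a $d$-modulus for $A$ at $(x,-u)$ along $(z_n)$.
- **(B)** $\Theta$ is a $d$-modulus for $B$ at $(x,u)$ along $(x_n)$.

### 4.1 Rates of Convergence

Let $D_n$ be as in Lemma 1.2 with $v_n=y_n$ and $v=y$. Define
$$a_n:=2x_n-y_n-z_n\in\gamma Az_n,\qquad b_n:=y_n-x_n\in\gamma Bx_n,\qquad r_n:=x_n-z_n=a_n+b_n,$$
$$G_n:=\langle z_n-x,a_n+\gamma u\rangle+\langle x_n-x,b_n-\gamma u\rangle.$$
Both summands of $G_n$ are nonnegative by monotonicity.

**Lemma 4.1.** *For all $n\in\mathbb N$:*

*(i) $D_n=w_n\|r_n\|^2+2\lambda_nG_n$.*

*(ii) $\|x_n-x\|\le d$, $\|z_n-x\|\le d$ and $G_n\le d\|r_n\|$.*

*(iii) $\|r_{n+1}\|\le\|r_n\|$.*

*Proof.* Add an index $*$ with $(y_*,x_*,z_*,a_*,b_*,r_*):=(y,x,x,-\gamma u,\gamma u,0)$. Let $\Delta$ denote the difference between the values at two indices. From $\Delta y=\Delta x+\Delta b$ and $\Delta r=\Delta a+\Delta b=\Delta x-\Delta z$ we obtain
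$$\begin{aligned}
\langle\Delta y,\Delta r\rangle&=\langle\Delta x,\Delta a+\Delta b\rangle+\langle\Delta b,\Delta r\rangle\\
&=\langle\Delta z,\Delta a\rangle+\langle\Delta x,\Delta b\rangle+\|\Delta r\|^2.
\end{aligned}\tag{4.1}$$

For the indices $n,*$ this reads $\langle y_n-y,r_n\rangle=G_n+\|r_n\|^2$. Expanding $\|y_n-\lambda_nr_n-y\|^2$ gives (i). Hence $\|y_n-y\|\le d$, and Cauchy-Schwarz gives $G_n\le d\|r_n\|$. The other bounds in (ii) hold because $J_{\gamma B}$ and $J_{\gamma A}R_{\gamma B}$ are nonexpansive and send $y$ to $x$.

For the indices $n,n+1$, monotonicity and (4.1) give $\|\Delta r\|^2\le\lambda_n\langle r_n,\Delta r\rangle$. As $0\le\lambda_n\le2$, this implies $\|\Delta r\|^2\le2\langle r_n,\Delta r\rangle$, which is (iii). ∎

The bounds in (ii) allow us to apply the moduli, so
$$\begin{aligned}
&\text{under (A):}\quad\|z_n-x\|\ge2^{-l}\to G_n\ge\gamma2^{-\Theta(l)},\\
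&\text{under (B):}\quad\|x_n-x\|\ge2^{-l}\to G_n\ge\gamma2^{-\Theta(l)}.
\end{aligned}\tag{4.2}$$

**Theorem 4.2.** *In this setting, $\|x_n-z_n\|<\varepsilon$ whenever $\varepsilon>0$ and $S_n>d^2/\varepsilon^2$. If*
$$S_n>d^4\,4^{\Theta(l)}/\gamma^2,$$
*then $\|z_n-x\|<2^{-l}$ under (A), and $\|x_n-x\|<2^{-l}$ under (B).*

*Proof.* By Lemma 4.1(i) and (iii), Lemma 1.2 applies with $s_n=\|r_n\|$ and $c=\varepsilon^2$. This proves the first claim. For $\varepsilon=\gamma2^{-\Theta(l)}/d$ it yields $G_n\le d\|r_n\|<\gamma2^{-\Theta(l)}$. Now use (4.2). ∎

### 4.2 Discussion of the Results

Theorem 4.3 of [10] assumes a rate of divergence $m$ for $\sum w_n$, together with (B) or with (A) for the larger bound $\mathsf M+d$. In both cases its rate is $m(L)$, where
$$L=\big\lceil(d^2+1)\,\mathsf k^2(\mathsf M+d)^2\,4^{\Theta(l)}\big\rceil>d^4\,4^{\Theta(l)}/\gamma^2.$$
So it follows from Theorem 4.2. In either case, the bound on $\|x_n-z_n\|$ gives a rate for the other sequence by the triangle inequality.

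## 5 Peaceman-Rachford Splitting Algorithm

We keep the setting of Section 4 and take $\lambda_n=2$ for all $n$. Then $y_{n+1}=R_{\gamma A}R_{\gamma B}y_n$, and Lemma 4.1(i) becomes
$$D_n=4G_n.\tag{5.1}$$

### 5.1 A Rate of Metastability

**Proposition 5.1.** *Assume (B), let $l\in\mathbb N$ and put $N:=\lfloor d^2\,2^{\Theta(l)}/(4\gamma)\rfloor$. Then $\|x_i-x\|\ge2^{-l}$ for at most $N$ indices $i$. In particular, for any $g:\mathbb N\to\mathbb N$ and $\tilde g(n):=n+g(n)+1$,*
$$\exists n\le\tilde g^{(N)}(0)\ \forall i\in[n,n+g(n)]\ \big(\|x_i-x\|<2^{-l}\big).$$

*Proof.* By (4.2) and (5.1), each such index contributes at least $4\gamma2^{-\Theta(l)}$ to the sum $\sum D_i\le d^2$ of nonnegative terms. So one of the $N+1$ disjoint intervals $[\tilde g^{(j)}(0),\tilde g^{(j+1)}(0)-1]$, $0\le j\le N$, contains no such index. ∎

### 5.2 A Rate of Convergence

**Theorem 5.2.** *Assume that $\Theta$ satisfies both (A) and (B). Let $l,j\in\mathbb N$ with $2^{-j}\le\gamma2^{-\Theta(l)}/d$. Then*
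$$\forall n\ge\frac{d^2\,2^{\Theta(j+1)}}{4\gamma}\ \Big(\|x_n-x\|<2^{-l}\ \wedge\ \|z_n-x\|<2^{-l}\Big).$$

*Proof.* If $\|r_i\|\ge2^{-j}$, then one of $\|x_i-x\|$ and $\|z_i-x\|$ is at least $2^{-j-1}$. Hence $D_i\ge4\gamma2^{-\Theta(j+1)}$ by (4.2) and (5.1). Lemma 1.2, with $w_i=1$ and the nonincreasing sequence $s_i=\|r_i\|$, gives $\|r_n\|<2^{-j}$ for the stated $n$. Thus $G_n\le d\|r_n\|<\gamma2^{-\Theta(l)}$, and (4.2) concludes the proof. ∎

### 5.3 Discussion of the Results

Proposition 5.1 implies [10, Theorem 5.2], where $\tilde g$ is iterated $\lceil d^2\mathsf k2^{\Theta(l)}/4\rceil\ge N$ times.

Theorem 5.9 of [10] assumes a common modulus for $A$ and $B$ with bound $d$, and $\gamma\ge2^{-q}$ for some $q\in\mathbb N$. Its rate for accuracy $2^{-l}$ is
$$2^{\Theta(j+1)+q-1+2\lceil\log_2d\rceil},\qquad j=\Theta(l)+q+\lceil\log_2(\mathsf M+d)\rceil.$$
This $j$ is admissible in Theorem 5.2, and the displayed rate is at least twice our bound. This completes the derivation of the four rates of [10].

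The last example shows that (A) cannot be omitted from Theorem 5.2, whatever bound is used.

**Example 5.3.** Let $\mathcal H=\ell^2(\mathbb N)$ with standard basis $(e_n)$, and let $\gamma=1$. Define $B(te_0):=te_0+\{e_0\}^\perp$ for $t\in\mathbb R$, with $B$ empty elsewhere. Then $B$ is strongly monotone with constant $1$, so (B) holds with $\Theta(l)=2l$. Since $\mathrm{Id}+B$ is onto, $B$ is maximally monotone, and $J_Bp=\frac12\langle p,e_0\rangle e_0$.

Let $U$ be the left shift, given by $Ue_0=0$ and $Ue_{n+1}=e_n$. Every nonexpansive self-map of $\mathcal H$ is the reflected resolvent of a maximally monotone operator [8, Fact 2.5], so we may choose $A$ with $R_A=-U$. Then $R_AR_B=U$, and we can take $x=u=y=0$.

For any $N$, the starting point $y_0=e_N$ admits $d=1$ and gives $\|x_N-x\|=\frac12$. Hence, under (B) alone, no rate of convergence depends only on $\Theta$, $\gamma$ and $d$, even for this fixed pair of operators.

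## References

Results are numbered as in the arXiv or preprint version where one is given.

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd edition, Springer, 2017.

[2] D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions. arXiv:1407.5210.

[3] A. Freund and N. Pischke. Effective rates for continuous-time quasi-Fejér monotone dynamical systems. arXiv:2603.23708.

[4] U. Kohlenbach. On the quantitative asymptotic behavior of strongly nonexpansive mappings in Banach and geodesic spaces. Israel Journal of Mathematics 216, pp. 215–246 (2016).

[5] U. Kohlenbach and N. Pischke. Quantitative results for a Tseng-type primal-dual method for composite monotone inclusions. Preprint, TU Darmstadt.

[6] U. Kohlenbach and T. Powell. Rates of convergence for iterative solutions of equations involving set-valued accretive operators. arXiv:1908.06734.

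[7] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM Journal on Numerical Analysis 16, pp. 964–979 (1979).

[8] L. Liu, W. M. Moursi and J. Vanderwerff. Strongly nonexpansive mappings revisited: uniform monotonicity and operator splitting. SIAM Journal on Optimization 33, pp. 2570–2597 (2023). arXiv:2205.09040.

[9] A. Sipoş. The computational content of super strongly nonexpansive mappings and uniformly monotone operators. arXiv:2303.02768.

[10] J. Treusch and U. Kohlenbach. Rates of convergence for splitting algorithms. Preprint of August 26, 2024; accepted in Israel Journal of Mathematics.

[11] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. SIAM Journal on Control and Optimization 38, pp. 431–446 (2000).
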